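# Delay-Adaptive Boundary Control of Hyperbolic PDE-ODE Systems with a Linear Noise Gain and No Bound on the Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a $2\times2$ linear hyperbolic PDE-ODE system with known coefficients, a controllable and observable ODE part, and an unknown constant input delay $D$. For any prescribed decay rate, we construct one output-feedback controller that makes the closed loop exponentially input-to-state stable at that rate for every $D\ge0$. The controller uses no bound on $D$ and no measurement of the actuator state, and the boundary reflections are arbitrary. The gain from the initial state, the disturbances and the measurement noise is linear and at most $Me^{\gamma D}$. For an unstable plant, exponential growth in $D$ cannot be avoided. The design combines growing probing pulses, a least-squares identifier, and time stamps drawn from a synchronization string. It applies to every well-posed linear system that is null controllable and final-state observable.

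## I. Introduction

### A. Hyperbolic PDEs with input delay

Backstepping stabilizes $2\times2$ hyperbolic systems [2] and their couplings with ODEs [3], and it compensates known input delays [4]. Wang and Diagne [1] treated the hyperbolic PDE-ODE plant with an unknown delay, using the regulation-triggered least-squares approach of [5]. Their main result, [1, Theorem 2], gives exponential regulation under the following conditions:

- The plant state and the actuator state $v(x,t)=U(t-Dx)$ are measured exactly.
- There are no disturbances, and the actuator starts at rest.
- Bounds $0<\underline D\le D\le\overline D$ are known, and the initial estimate lies in a suitable set.
- The reflections satisfy $|pq|e^{\max\{2d_4/q_2,\,2d_1/q_1\}}\le1/\sqrt2$.

The decay rate that they prove is at most $1/D$.

### B. Unknown delays in finite- and infinite-dimensional plants

The global delay-adaptive results in [6]–[8] also use the actuator state and known delay bounds. For ODE plants, Huang and Yu [9] obtain global asymptotic regulation by switching among predictors.

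With linear time-invariant control, an exponentially unstable rational plant has a finite achievable delay margin [10]. Miller and Davison [11] overcome this limit for ODE plants by periodic control, on any prescribed bounded range of delays. A known bound is also used in the recent input-to-state stability (ISS) result for nilpotent plants [12] and in the data-driven design [13]. Wei and Lin [14] need no knowledge of the delay, but they exclude exponentially unstable plants.

Exponential stability with a linear noise gain is known in discrete-time adaptive control over compact parameter sets [15]. It implies tolerance to unmodeled dynamics and parameter variation [16].

An unbounded delay range creates a conflict. If the delay is long, the controller must wait a long time before judging the effect of an input. If the delay is short, the same wait lets an unstable plant amplify noise without limit. A search through larger and larger delay bounds therefore does not by itself give a linear gain.

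### C. Contributions

Table I places the result among the closest earlier ones.

- We remove all four conditions of [1] listed above. The decay rate is prescribed and does not depend on $D$.
- One controller gives a linear ISS gain for every $D\in[0,\infty)$, and this gain is at most exponential in $D$. We know of no earlier result of this kind for exponentially unstable plants, even finite-dimensional ones.
- The same controller tolerates small unmodeled terms, and delay jumps of any size if they are infrequent enough.

**Table I. Control under an unknown constant input delay**

| | Plant | Delay bound | Actuator state | Result |
|---|---|---|---|---|
| [1] | Hyperbolic PDE-ODE | needed | needed | exponential regulation |
| [11] | ODE | needed | not needed | stabilization |
| [12] | Nilpotent ODE | needed | not needed | fixed-time ISS |
| Here | Hyperbolic PDE-ODE, ODE | not needed | not needed | exponential ISS, linear gain |

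Triggering on excess growth and batch least squares come from [5], [1]. Alternating action with idle periods is the act-and-wait idea [18], [12]. Synchronization strings are due to Haeupler and Shahrasbi [17], and the passage from a linear gain to robustness follows [16]. Our contribution is the supervisor of Section IV and its analysis.

### D. Organization

Section II states the problem. Section III builds a cancellation law for a given delay bound. Section IV builds the supervisor that finds such a bound, and Section V proves the main theorem. Section VI lists limitations. The Appendix verifies the required properties of the plant.

### E. Notation

- $\|f\|_I$ is the $L^2$ norm on the interval $I$, and $\|f\|=\|f\|_{\mathbb R}$. Signals are extended by zero.
- $(S_\theta f)(t)=f(t-\theta)$.
- $c\ge1$ is a constant that may change from line to line. It depends only on the plant, the prescribed rate, and the objects fixed in Section II. It never depends on $D$, on the signals, or on the parameters $n$ and $\Lambda$ introduced below.
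- $c_\Lambda$ is such a constant that may also depend on $\Lambda$.

## II. Problem Formulation

The plant is that of [1], with disturbances and a measured output added:

$$\dot X=AX+Bw(0,t)+\delta_1(t),\tag{1}$$
$$z_t=-q_1z_x+d_1z+d_2w+\delta_2(x,t),\tag{2}$$
$$w_t=q_2w_x+d_3z+d_4w+\delta_3(x,t),\tag{3}$$
$$z(0,t)=CX-pw(0,t)+\delta_4(t),\tag{4}$$
$$w(1,t)=c_0\big(U(t-D)+\delta_5(t)\big)+qz(1,t),\tag{5}$$
$$y(t)=\big(z(1,t),\,C_1X(t)\big)+\delta_6(t).\tag{6}$$

The coefficients are known, with $q_1,q_2>0$ and $c_0\ne0$. The state $\xi=(z,w,X)$ lies in $\mathcal H=L^2(0,1)^2\times\mathbb R^m$, whose norm is written $|\cdot|$. The disturbance $\delta=(\delta_1,\dots,\delta_6)$ is locally square integrable in time, with $\delta_2,\delta_3$ taking values in $L^2(0,1)$. The delay $D\ge0$ and the initial history $U|_{[-D,0]}\in L^2$ are unknown. We write $u=S_DU$ for the input that reaches the plant.

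**Assumption 1.** The pair $(A,B)$ is controllable, and the pair $\big(A,\binom{C}{C_1}\big)$ is observable.

If $X$ is measured, as in [1], the second condition is automatic. If $(A,C)$ is observable, the single sensor $z(1,t)$ suffices.

Define

$$\Omega(t)=|\xi(t)|^2+\|U\|^2_{[t-D,t]},\qquad \mathcal N(t)=\sqrt{\Omega(t)}+\|U\|_{[t-1,t]}.\tag{7}$$

Given $\lambda>0$, we seek one causal controller $y\mapsto U$ such that, for all $D\ge0$ and $t\ge0$,

$$\mathcal N(t)\le Me^{\gamma D}\Big(e^{-\lambda t}\sqrt{\Omega(0)}+\sup_{0\le\theta\le t}e^{-\lambda(t-\theta)}\|\delta\|_{[\theta-1,\theta]}\Big).\tag{8}$$

The design uses only three properties of the plant.

- **(H1)** It is a well-posed linear time-invariant system on Hilbert spaces [21], with inputs $(u,\delta)$ and output $y$. In particular, for some $\omega\ge0$ and all $t\ge t'\ge0$,
$$|\xi(t)|+\|y\|_{[t',t]}\le ce^{\omega(t-t')}\big(|\xi(t')|+\|u\|_{[t',t]}+\|\delta\|_{[t',t]}\big).\tag{9}$$
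- **(H2)** (Null controllability.) There are $h>0$ and a bounded linear $F:\mathcal H\to L^2(0,h)$ such that $u=F\xi(0)$ and $\delta=0$ give $\xi(h)=0$.
- **(H3)** (Final-state observability.) There is a bounded linear $\mathcal O:L^2(0,h)\to\mathcal H$ such that $u=0$ and $\delta=0$ give $\xi(h)=\mathcal Oy$.

Properties (H2) and (H3) persist when $h$ is increased. We may assume that one component of $\delta$ is added to $u$, as in (5).

**Proposition 1.** *Under Assumption 1, the plant (1)–(6) satisfies (H1)–(H3).*

The proof is in the Appendix. From now on, the plant is any system satisfying (H1)–(H3).

For $\delta=0$, let $T(t)\xi_0$ and $\Psi\xi_0$ be the state and output of the free motion from $\xi_0$. Let $\Phi_tu$ and $Pu$ be the state at time $t$ and the output produced from rest by $u$. We fix three objects.

*A visible input.* Suppose $P=0$. By (H2), $T(h)\xi_0$ is reachable from rest, so its free output is zero. Then (H3) gives $T(2h)=0$, and $U=0$ already achieves (8). We therefore assume $P\neq0$. After increasing $h$, we fix $\varphi\in L^2(0,h)$ with $\|P\varphi\|_{[0,h]}>0$.

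*A synchronization string.* We use the following result [17, Lemma 5.9]. For each $\eta\in(0,1)$ there are an integer $Q$ and an infinite string $s_1,s_2,\ldots\in\{1,\dots,Q\}$ such that, for all $1\le i<j<k$, the insertion-deletion distance between $s_i\cdots s_{j-1}$ and $s_j\cdots s_{k-1}$ exceeds $(1-\eta)(k-i)$. Equivalently,

$$\text{every common subsequence of these two words has length less than }\eta(k-i)/2.\tag{10}$$

We fix such a string with $\eta=1/100$.

*The unit of time.* We rescale time so that $h=1/(60Q)$. This multiplies $D$ and $\lambda$ by constants, and it affects (8) only through $M$ and $\gamma$. The interval $[k,k+1]$ is called *frame* $k$.

## III. Nominal Design for a Given Delay Bound

### A. First step: inputs that leave no trace

For $f\in L^2(0,h)$, set

$$\mathcal Ef=f+S_{3h}F\Phi_{3h}f.\tag{11}$$

This input applies $f$, pauses, and then returns the plant to rest. The input, its state response and its output response all vanish outside $[0,4h]$. The next lemma shows that the output response measures the damage caused by delivering $f$ at the wrong time.

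**Lemma 1 (Timing error).** *Let $g=P\mathcal Ef$, $a,b\ge0$ and $t\ge\max\{a,b\}+3h$. Then*
$$|\Phi_t(S_af-S_bf)|\le ce^{\omega t}\|S_ag-S_bg\|.$$

*Proof.* By symmetry and time invariance, take $a=0$.

Suppose $b\le h$. The input $f-S_bf$ vanishes after $2h$, and it agrees with $\mathcal Ef-S_b\mathcal Ef$ on $[0,3h]$. Its output on $[2h,3h]$ is therefore $g-S_bg$. By (H3), $|\Phi_{3h}(f-S_bf)|\le c\|g-S_bg\|$, and (9) gives the claim.

Suppose $b>h$. On $[0,4h]$ we have $g=\sum_{j=0}^3S_{jb}(g-S_bg)$, so $\|g\|\le4\|g-S_bg\|$. By (H3), $|\Phi_{3h}f|\le c\|g\|$. The claim follows from
$$\Phi_t(f-S_bf)=\big(T(t-3h)-T(t-3h-b)\big)\Phi_{3h}f.\qquad\square$$

### B. Second step: least-squares identifier and cancellation

A *cycle of index* $n\ge1$ lasts $3n+3$ frames. Measure time from its start. At time $1$, compute

$$\hat\xi=\mathcal O\,y(1-h+\cdot),\qquad f=FT(2n+1)\hat\xi,\qquad g=P\mathcal Ef.\tag{12}$$

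At time $n+2$, compute

$$\hat D=\min\ \operatorname*{argmin}_{0\le\ell\le n}\ \big\|y(1+\cdot)-\Psi\hat\xi-S_\ell g\big\|_{[0,n+1]}.\tag{13}$$

The cost is continuous in $\ell$, so $\hat D$ exists. The input during the cycle is

$$U=S_1\mathcal Ef+S_{2n+2-\hat D}f.\tag{14}$$

This is causal, since $2n+2-\hat D\ge n+2$. The first term is a trial run of the waveform $f$, and the second is the actual correction. The input vanishes in the last $n$ frames.

### C. Stability result for the nominal cycle

**Proposition 2.** *If $D\le n$ and $U=0$ on $[-n,0]$, then, with $I=[0,3n+3]$,*
$$|\xi(3n+3)|\le c^n\|\delta\|_I,\tag{15}$$
$$\|U\|_I+\|y\|_I\le c^n\big(|\xi(0)|+\|\delta\|_I\big).\tag{16}$$

*Proof.* Since $u=0$ on $[0,1]$, we have $|\hat\xi-\xi(1)|\le c\|\delta\|_I$. Now (16) follows from (9), (12) and (14).

On $[0,n+1]$ we have $y(1+\cdot)=\Psi\hat\xi+S_Dg+\rho$ with $\|\rho\|\le c^n\|\delta\|_I$. Every $S_\ell g$ with $0\le\ell\le n$ is supported in that interval. Hence (13) gives $\|S_{\hat D}g-S_Dg\|\le2\|\rho\|$.

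Put $t=3n+3$. The trial run contributes nothing to $\xi(t)$. By the choice of $f$, $T(t-1)\hat\xi=-\Phi_tS_{2n+2}f$. Thus, up to an error of norm at most $c^n\|\delta\|_I$,
$$\xi(t)=\Phi_t\big(S_{2n+2+D-\hat D}f-S_{2n+2}f\big).$$
Lemma 1 now gives (15). $\square$

## IV. Delay-Adaptive Controller

### A. Monitoring signals

Scale $\varphi$ so that the *pulse* $\sigma=\mathcal E\varphi$ has norm $1/2$. For $t\ge2h$, define the continuous *detector*

$$r(t)=\frac{\|y(t-h+\cdot)-\Psi\mathcal O\,y(t-2h+\cdot)\|_{[0,h]}}{\|P\varphi\|_{[0,h]}}.\tag{17}$$

The expression inside the norm vanishes on free motions, by (H3). By linearity, there is therefore a constant $c_r\ge1$ such that

$$r(t)\le c_r\big(\|u\|_{[t-2h,t]}+\|\delta\|_{[t-2h,t]}\big),\tag{18}$$
$$r(t)\ge\alpha-c_r\|\delta\|_{[t-2h,t]}\quad\text{if }u=\alpha S_{t-h}\varphi\text{ on }[t-2h,t].\tag{19}$$

For integers $k\ge1$, define the *floor*

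$$\mu_k=e^{\lambda k}\min_{k-1\le t\le k-h}\|y\|_{[t,t+h]}.\tag{20}$$

The detector sees arriving pulses and ignores free motion. The floor sees free motion and ignores short pulses.

### B. Ranging and regulation

The controller keeps a *level* $L_k$ for each frame and has one parameter $\Lambda\ge2$. We set $L_k=0$ for $k\le0$, and $U=0$ in frame $0$. From time $1$ on, it works in *episodes*. An episode that starts at an integer $t_0$ has the *base level*
$$\bar L=\max\{L_{t_0-1},\mu_{t_0}\}$$
and consists of two phases.

*Ranging phase.* In frames $k=t_0,t_0+1,\dots$, set

$$L_k=\Lambda^2\max\{L_{k-1},\mu_k\},\qquad U=L_ke^{-\lambda k}S_{k+1/2}\sigma.\tag{21}$$

The phase stops after $n$ frames, where $n\ge1$ is the first integer with

$$\max_{t_0+n-1\le t\le t_0+n}e^{\lambda t}r(t)\ge\Lambda^n\bar L.\tag{22}$$

We call $n$ the *index* of the episode.

*Regulation phase.* The level is frozen at $L=L_{t_0+n-1}\ge\Lambda^{2n}\bar L$. The controller repeats *rounds* of $5n+3$ frames, each with three parts.

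1. In each of $n$ frames $k$, it sends a *stamp*, which is a pair of pulses whose spacing encodes $s_k$:
$$U=Le^{-\lambda k}S_{k+1/2}\big(\sigma+S_{10hs_k}\sigma\big).\tag{23}$$
2. It sets $U=0$ for $n$ frames and then runs a test. The test is passed if there is one lag $\ell\in[0,n]$ such that, for every stamp frame $k$ of the round,
$$\min\big\{r(k+\tfrac12+\ell+h),\ r(k+\tfrac12+\ell+h+10hs_k)\big\}\ge\tfrac12Le^{-\lambda k}.\tag{24}$$
3. It runs a cycle of index $n$.

Since $(10Q+4)h<1/4$, all pulses of frame $k$ lie in $[k+\frac12,k+\frac34]$. All values in (24) are available when the test is run.

### C. Triggering mechanism

The episode ends, and the next one starts, at the first integer $k\ge t_0+n$ at which one of the following holds:

- **(T1)** $\mu_k>L$;
- **(T2)** the input scheduled for frame $k$ has $e^{\lambda k}\|U\|_{[k,k+1]}>L$;
- **(T3)** the test has just failed.

Any scheduled input that has not been sent is discarded.

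The input in frame $k$ depends only on $y|_{[0,k]}$. Hence the closed loop has a unique global solution, built frame by frame, and no Zeno behavior occurs. By construction, for $k\ge1$,

$$\mu_k\le L_k,\qquad e^{\lambda k}\|U\|_{[k,k+1]}\le L_k,\qquad L_{k-1}\le L_k\le\Lambda^2\max\{L_{k-1},\mu_k\}.\tag{25}$$

We choose

$$\Lambda\ge\max\big\{16c_r^2e^{4\lambda},\ e^{2\lambda/\eta},\ \sqrt{c_*}\big\},\tag{26}$$

where $c_*$ is the constant in (30) below. It does not depend on $\Lambda$ or $D$.

The ranging phase resolves the conflict described in Section I-B. To make a short delay look long, the disturbance must hide exponentially growing pulses, and it is then large enough to account for the long wait. The opposite error remains possible: when $D$ is large, old inputs can arrive during ranging and stop it early. The stamps ensure that this cannot go on for long.

## V. Main Result

In Lemmas 2–8 we assume that the initial history is zero and that

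$$W:=\sup_{a\ge0}e^{\lambda a}\|\delta\|_{[a,\infty)}<\infty.\tag{27}$$

Both assumptions are removed in the proof of Theorem 1. We put $d=\lceil D\rceil$ and $K=2c_re^{\lambda}$.

Two estimates hold for any input, whether or not it comes from the controller. Apply (H3) on an interval that attains the minimum in (20), and then apply (9). For $t\ge k\ge1$, this gives

$$|\xi(t)|+\|y\|_{[k,t]}\le ce^{\omega(t-k)}\big(e^{-\lambda k}\mu_k+\|u\|_{[k-1,t]}+\|\delta\|_{[k-1,t]}\big).\tag{28}$$

If also $\mu_k\le a$ and $e^{\lambda i}\|U\|_{[i,i+1]}\le a$ for all integers $i<t$, then summing a geometric series gives

$$|\xi(t)|+\|y\|_{[k,t]}+\|U\|_{[k-1-D,t]}\le ce^{\lambda(D-k)+\omega(t-k)}(a+W).\tag{29}$$

**Lemma 2 (Growth of the level).** *We have $L_1\le c_\Lambda(|\xi(0)|+W)$, and $L_l\le c_\Lambda^{D+1+l-k}(L_k+W)$ for $l\ge k\ge1$.*

*Proof.* The first claim follows from $L_1=\Lambda^2\mu_1$ and (9). For the second, let
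$$Z_l=e^{\lambda(D+2-k)}(L_k+W)+\max_{k\le i\le l}e^{-\lambda i}L_i.$$
The restriction of $u$ to $[l-1,l+1]$ was sent in at most three frames $i$, all with $k-2-D<i\le l$. By (25), its norm is at most $3Z_l$. Also, $e^{-\lambda l}\mu_l$ and $\|\delta\|_{[l-1,l+1]}$ are at most $Z_l$. By (28),
$$e^{-\lambda(l+1)}\mu_{l+1}\le\|y\|_{[l,l+1]}\le cZ_l.$$
Then (25) gives $Z_{l+1}\le c_\Lambda Z_l$. Iterate, and use $L_l\le e^{\lambda l}Z_l$. $\square$

**Lemma 3 (Length of a ranging phase).** *If $k$ is a ranging frame with $L_k>KW$, then its ranging phase contains no frame after $k+2d$.*

*Proof.* Suppose otherwise. Write $k'=k+d=t_0+j-1$, so that $j\ge d+1$. Apply (19) at $t=k'+\frac12+D+h$:
$$e^{\lambda t}r(t)\ge L_{k'}-c_rW\ge\tfrac12L_{k'}\ge\tfrac12\Lambda^{2j}\bar L\ge\Lambda^{j+d}\bar L.$$
This time lies in one of the frames $k',\dots,k'+d$, and their thresholds in (22) are at most $\Lambda^{j+d}\bar L$. So the phase stops with frame $k+2d$ at the latest, a contradiction. $\square$

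Call an episode *loud* if $\bar L>KW$. Every episode after a loud one is loud, and a loud episode has index $n\le2d+1$ by Lemma 3. A loud episode is *valid* if $n>D$, and *false* if $n\le D$.

**Lemma 4 (Valid episodes).** *A valid episode never ends.*

*Proof.* Consider the trajectory obtained by ignoring the triggers from time $t_0+n$ on. It suffices to show that none of (T1)–(T3) holds along it.

By (19), with $\ell=D$ both readings in (24) are at least $(L-c_rW)e^{-\lambda k}$. So every test is passed.

Let $(U^\circ,\xi^\circ,y^\circ)$ be the trajectory obtained by deleting all ranging pulses and stamps sent after $t_0$, with all other inputs kept as they are. The differences $\xi-\xi^\circ$ and $y-y^\circ$ vanish outside the intervals $[k+D+\frac12,k+D+\frac34]$, where $k$ runs over the frames of the deleted pulses. This has two consequences.

- Each frame contains an interval of length $h$ on which $y=y^\circ$. Hence $\mu_k\le e^{\lambda k}\|y^\circ\|_{[k-1,k]}$.
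- Each cycle is preceded by $n>D$ idle frames. Hence the two trajectories agree during cycles, and Proposition 2 applies to every cycle.

The first cycle starts at $t=t_0+3n$, and $U^\circ=0$ on $[t_0,t]$. Use (29) with $k=t_0$ and $a=\bar L$. Since $D<n$ and $W\le\bar L$,
$$e^{\lambda t}\big(|\xi^\circ(t)|+\|y^\circ\|_{[t_0,t]}\big)\le c^n\bar L.$$

If a cycle ends at $t'$, then (15) gives $e^{\lambda t'}|\xi^\circ(t')|\le c^nW$, whatever the state was at its start. The next cycle starts at $t=t'+2n$, and $S_DU^\circ=0$ on $[t',t]$. By (9),
$$e^{\lambda t}\big(|\xi^\circ(t)|+\|y^\circ\|_{[t',t]}\big)\le c^n\bar L,$$
with the same $c$ for all cycles.

Together with (16), these bounds give a constant $c_*$, independent of $\Lambda$, $n$ and $D$, such that

$$e^{\lambda k}\big(\|y^\circ\|_{[k-1,k]}+\|U^\circ\|_{[k,k+1]}\big)\le c_*^n\bar L\qquad(k>t_0).\tag{30}$$

By (26), $c_*^n\bar L\le\Lambda^{2n}\bar L\le L$. This excludes (T1), and it excludes (T2) outside the stamp frames. In a stamp frame, (T2) fails because $\|\sigma\|=1/2$. $\square$

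**Lemma 5 (False episodes).** *Let a false episode start at $t_0$ and have index $n$. Let $R$ be the number of ranging frames $k$ with $t_0+n-D\le k<t_0$. Then*
$$n+4R\le\eta D.$$
*Moreover, the first episode is never false.*

*Proof.* Let $t$ attain the maximum in (22). Let $i_*$ be the largest integer smaller than $t_0+n-D$; then $i_*\le t_0-1$. The restriction of $u$ to $[t-2h,t]$ was sent in at most two frames $i$, with $t-D-2<i\le i_*$. By (18), (25) and $\bar L>KW$,
$$\Lambda^n\bar L\le2c_re^{\lambda(D+2)}L_{i_*}+\tfrac12\bar L.$$
Since $\bar L>0$, this forces $L_{i_*}>0$, which is impossible in the first episode.

Each ranging frame multiplies the level by at least $\Lambda^2$, so $\bar L\ge\Lambda^{2R}L_{i_*}$. Hence $\Lambda^{n+2R}\le4c_re^{2\lambda}e^{\lambda D}$. By (26), the right side is at most $\Lambda^{n/2}\Lambda^{\eta D/2}$, which proves the inequality. $\square$

Thus a false episode can occur only after a period with little ranging. The next two lemmas show that a run of false episodes produces a lot of ranging.

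**Lemma 6 (Reading the stamps).** *Suppose that a round of a loud episode passes its test with lag $\ell$. Then there is an integer $j$ with $|j-(\ell-D)|\le5h$ such that $k+j\ge1$ and $s_{k+j}=s_k$ for every stamp frame $k$ of the round.*

*Proof.* The input $U$ vanishes outside a union of *blocks*, which are intervals of length at most $4h$. There is one block for each pulse and one for each term of (14) that is sent, possibly cut short by a trigger.

Two distinct blocks are at least $1/4$ apart unless they form a stamp. Indeed, pulses lie in $[k+\frac12,k+\frac34]$, in frames that carry no other input. Two blocks that come from cycles are separated by at least one full frame.

Fix a stamp frame $k$ of the round, and put $\theta=k+\frac12+\ell-D$. For both readings in (24), the disturbance term in (18) is at most $c_re^{-\lambda k}W<\frac12Le^{-\lambda k}$. So the input term is nonzero in both. Hence there are points $\theta_1,\theta_2$ in blocks with
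$$|\theta_1-\theta|\le h,\qquad|\theta_2-\theta-10hs_k|\le h.$$

Then $8h\le\theta_2-\theta_1\le(10Q+2)h\le1/5$. The two points must therefore lie in the two blocks of one stamp, sent in some frame $k'\ge1$. This gives $|\theta_2-\theta_1-10hs_{k'}|\le4h$. Thus $10|s_k-s_{k'}|\le6$, so $s_{k'}=s_k$.

Finally, $\theta_1\in[k'+\frac12,k'+\frac12+4h]$, so $|k'-k-(\ell-D)|\le5h<1/2$. Hence $j=k'-k$ is the same for all $k$ in the round. $\square$

**Lemma 7 (Density of ranging frames).** *Let $\eta D\ge1$ and $N=\lfloor D/2\rfloor$. If the frames $a,\dots,a+N-1$ all belong to false episodes, then more than $\eta D$ of them are ranging frames.*

*Proof.* Let $R$ be the number of ranging frames in this window. Every other frame belongs to a round. A round of index $n$ has at most $8n$ frames, and $n\le\eta D$ by Lemma 5. Divide the rounds that meet the window into three groups.

1. Rounds not contained in the window. There are at most two, with at most $16\eta D$ frames in total.
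2. Rounds contained in the window that are the last of their episode. All but at most one of these episodes have their whole ranging phase in the window. So these rounds have at most $8(R+\eta D)$ frames.
3. The remaining rounds. They are complete and have passed their tests. If they contain $N_s$ stamps in total, they have at most $8N_s$ frames.

To bound $N_s$, map each stamp frame $k$ in the third group to $k+j$, with $j$ given by Lemma 6 for its round. This map preserves the symbol, and $-D-5h\le j\le n-D+5h$.

The map is strictly increasing. This is clear within a round. If $k$ is the last stamp frame of a round of index $n$, then any later stamp frame is at least $k+n+1$. Its image is at least $k+n+1-D-5h$, which exceeds $k+n-D+5h$.

All images lie in $[\max\{1,a-d\},a)$, because $N-1+\eta D-D+5h<0$. We have thus found a common subsequence of length $N_s$ of two adjacent words, whose lengths are at most $d$ and $N$. By (10), $N_s\le\eta(d+N)/2\le\eta D$.

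Adding the three groups gives $N\le9R+32\eta D$. On the other hand, $N\ge D/2-1\ge49\eta D$. Hence $R\ge\frac{17}{9}\eta D$. $\square$

**Lemma 8 (Reaching a valid episode).** *If a loud episode starts at $t_*$, then a valid episode starts in $[t_*,t_*+D]$.*

*Proof.* Otherwise all episodes that start in this interval are false, and $\eta D\ge1$ by Lemma 5. Let $N=\lfloor D/2\rfloor$.

By Lemma 7, the window $[t_*+N,t_*+2N)$ contains more than $\eta D$ ranging frames. A single false episode has at most $\eta D$ of them. So some false episode starts at a time $t_0$ in this window. Let $n$ be its index.

By Lemma 7 again, $[t_0-N,t_0)$ contains more than $\eta D$ ranging frames. Since $n+N\le D$, all of them are counted by $R$ in Lemma 5. This contradicts that lemma. $\square$

**Theorem 1.** *Let the plant be (1)–(6) under Assumption 1, or any system satisfying (H1)–(H3), and let $\lambda>0$. There are a causal output-feedback controller and constants $M,\gamma$, all independent of $D$, such that (8) holds for every $D\ge0$, every initial state, every square-integrable initial history, and every locally square-integrable disturbance. When $P\ne0$, the controller is the one in Section IV.*

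*Proof.* The case $P=0$ was settled in Section II, so assume $P\ne0$.

*Reductions.* The controller does not use the initial history. We may therefore regard the history as an input disturbance supported in $[0,D]$. This adds at most $e^{\lambda(D+1-t)}\sqrt{\Omega(0)}$ to the supremum in (8). The direct contribution of the history to $\mathcal N(t)$ is at most twice that amount. So we may assume that the history is zero.

To prove (8) at a given time $t$, causality lets us set $\delta=0$ after $t$. Then (27) holds, with
$$W\le c\sup_{0\le\theta\le t}e^{\lambda\theta}\|\delta\|_{[\theta-1,\theta]}.$$

*The level is bounded.* We claim that

$$\sup_kL_k\le c_\Lambda^{D+1}\big(|\xi(0)|+W\big).\tag{31}$$

This is clear if $L_k\le KW$ for all $k$. Otherwise, let $k_1$ be the first frame with $L_{k_1}>KW$. The level increases there, so $k_1$ is a ranging frame. By Lemma 3, its ranging phase stops by frame $k_1+2d$. Lemma 2, applied from $k=\max\{k_1-1,1\}$, gives a bound of the form (31) throughout this episode.

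If this episode never ends, we are done. Otherwise the next one starts at some $t_*$ and is loud. By Lemma 8, a valid episode starts by time $t_*+D$. By Lemmas 3 and 4, the level is constant from frame $t_*+3d$ on. Lemma 2, applied from $k=t_*-1$, now proves (31).

*Conclusion.* If $t\ge1$, use (29) with $k=\lfloor t\rfloor$ and $a=\sup_iL_i$. Its hypotheses hold by (25). With (31), this gives
$$\mathcal N(t)\le c_\Lambda^{D+1}e^{-\lambda t}\big(|\xi(0)|+W\big).$$
If $t<1$, the same bound follows from (9), since $U=0$. This proves (8). $\square$

**Remark 1 (Relation to [1]).** For $D>0$, the actuator norm used in [1] is $\int_0^1v(x,t)^2dx=D^{-1}\|U\|^2_{[t-D,t]}$. With $\delta=0$, estimate (8) therefore gives the conclusion of [1, Theorem 2] with the arbitrary rate $2\lambda$.

**Remark 2 (Exponential dependence on $D$ is necessary).** With zero history and $\delta=0$, every controller gives $\xi(D)=T(D)\xi(0)$, even one that knows $D$. So the constant in front of (8) is at least $e^{\lambda D}\|T(D)\|\ge e^{(\lambda+\omega_0)D}$, where $\omega_0$ is the growth bound of $T$. This grows exponentially whenever $\omega_0>-\lambda$. We do not claim that our $\gamma$ is optimal.

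**Corollary 1 (Exact identification).** *Let $\delta=0$, let the initial history be zero, and suppose that $T(t)\xi(0)\ne0$ for all $t$. Then the first episode never ends, its index satisfies $D<n\le2\lceil D\rceil+1$, and its first cycle returns $\hat D=D$ at time $4n+3$.*

*Proof.* Here $W=0$, and $\mu_1>0$ by (H3). So the first episode is loud. It is valid by Lemma 5, and Lemmas 3 and 4 give the first two claims.

In its first cycle, $\hat\xi$ is a state of the free motion, and the proof of Proposition 2 gives $S_{\hat D}g=S_Dg$. If $g=0$, then (H3) gives $0=\Phi_{3h}f=-T(2n+1+3h)\hat\xi$, contrary to the hypothesis. So $g\ne0$, and hence $\hat D=D$. $\square$

**Corollary 2 (Robustness).** *The controller of Theorem 1 has the following properties.*

*(a) Suppose that, along a solution, $\delta=\delta'+\delta''$ with*
$$\|\delta''\|_{[t-1,t]}\le\frac{e^{-\gamma D}}{2M}\sup_{0\le\theta\le t}e^{-\lambda(t-\theta)}\mathcal N(\theta)\qquad(t\ge0).$$
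*Then (8) holds with $2M$ and $\delta'$ in place of $M$ and $\delta$.*

*(b) Let the delay be piecewise constant with values in $[0,\bar D]$, where $\bar D$ is unknown to the controller. Let its jumps be at least $T_d\ge1$ apart, and define $\Omega$ with $\bar D$ in place of $D$. There is $\Gamma=c_\Lambda^{\bar D+1}$ such that, if $T_d>(\ln\Gamma)/\lambda$, then (8) holds with the constant $\Gamma^2$ and the rate $\lambda-(\ln\Gamma)/T_d$.*

*Proof.* Put $G(t)=\sup_{0\le\theta\le t}e^{\lambda\theta}\mathcal N(\theta)$, which is finite.

(a) Multiply (8) by $e^{\lambda t}$ and take suprema. The term containing $\delta''$ is at most $G(t)/2$ and can be absorbed into the left side.

(b) Let the delay equal $D_i$ on $[\theta_i,\theta_{i+1})$, with $\theta_0=0$. On $[0,\theta_{i+1}]$, the solution also solves the loop with constant delay $D_i$ and the extra input disturbance $U(t-D(t))-U(t-D_i)$. This disturbance vanishes after $\theta_i$. Since $T_d\ge1$, its norm on any interval $[\theta-1,\theta]$ is at most $ce^{-\lambda\theta}G(\theta_i)$.

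Apply Theorem 1, and sum over unit intervals to bound $\|U\|_{[t-\bar D,t]}$. For $t\in[\theta_i,\theta_{i+1}]$, this gives
$$G(t)\le\Gamma\max\Big\{G(\theta_i),\ \sup_{0\le\theta\le t}e^{\lambda\theta}\|\delta\|_{[\theta-1,\theta]}\Big\}.$$
For $i=0$, the term $G(\theta_0)$ may be replaced by $\sqrt{\Omega(0)}$. On iterating, a term that enters at time $\theta$ is multiplied by at most $\Gamma^{2+(t-\theta)/T_d}$. $\square$

Part (a) covers, for example, sufficiently small errors in $A$, $C$ and $d_1,\dots,d_4$.

## VI. Conclusion and Future Work

Under Assumption 1, one output-feedback controller stabilizes the plant of [1] for all constant input delays, at a prescribed rate and with a linear noise gain. The same holds for every system satisfying (H1)–(H3).

The result establishes what is achievable, and it is not a tuned design. The alphabet size $Q$, the factor $\Lambda$ and the exponent $\gamma$ are very conservative, and we report no simulations. The plant model must be known up to the small errors covered by Corollary 2. We make no claim about errors in the transport speeds or about continuously drifting delays. We leave open the smallest possible $\gamma$, and whether a linear time-varying controller can achieve (8).

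## Appendix: Proof of Proposition 1

### A. Well-posedness

Existence and uniqueness of $L^2$ solutions, with $L^2$ boundary traces, follow by integration along characteristics; see [20]. Let
$$V=|X|^2+\int_0^1\big(e^{\kappa x}z^2+e^{\kappa(1-x)}w^2\big)dx.$$
In $\dot V$, the outgoing traces $z(1,t)$ and $w(0,t)$ carry the weight $e^\kappa$, and the incoming traces carry the weight $1$. For large $\kappa$, the boundary conditions and Young's inequality give
$$\dot V+z(1,t)^2+w(0,t)^2\le c\big(V+|u|^2+|\delta|^2\big).$$
Gronwall's inequality and density give (9).

### B. Null controllability

We exchange the roles of $x$ and $t$, as in [19]. Let $\delta=0$ and $\tau=\max\{1/q_1,1/q_2\}$. Equations (2)–(3) form a hyperbolic system in the variable $x$, with speeds at most $\tau$ in absolute value. Hence $L^2$ values of $(z,w)$ at one endpoint on $[a,b]$ determine a unique solution on $[0,1]\times[a+\tau,b-\tau]$. Its traces at fixed $x$ and at fixed $t$ are bounded in $L^2$ by the data.

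Given $\xi(0)$, prescribe $w(0,\cdot)$ as follows:

- on $[0,3\tau]$, the trace of the free solution;
- on $[3\tau,4\tau]$, the minimum-energy input that steers (1) to $X(4\tau)=0$;
- afterwards, zero.

Define $X$ by (1) and $z(0,\cdot)$ by (4), and solve (2)–(3) from $x=0$. The result agrees with the free solution for $\tau\le t\le2\tau$ and vanishes for $t\ge5\tau$. Join the two solutions on their overlap, and set $u=(w(1,\cdot)-qz(1,\cdot))/c_0$. This input is a bounded linear function of $\xi(0)$. So (H2) holds with $h=5\tau$.

### C. Final-state observability

Let $u=0$ and $\delta=0$. On $[0,3\tau]$, the output gives $z(1,\cdot)$ and $w(1,\cdot)=qz(1,\cdot)$. Solving from $x=1$ bounds the profiles $(z,w)(\cdot,\tau)$, and the traces $(z,w)(0,\cdot)$ on $[\tau,2\tau]$, by $c\|y\|_{[0,3\tau]}$.

By (4) and (6), the same bound holds for $CX$ and $C_1X$ in $L^2(\tau,2\tau)$. Observability of (1) then bounds $X(\tau)$. With (9), we obtain $|T(h)\xi_0|\le c\|\Psi\xi_0\|_{[0,h]}$ for all $\xi_0$.

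The map $\Psi\xi_0|_{[0,h]}\mapsto T(h)\xi_0$ is therefore well defined and bounded. Extend it by continuity to the closure of its domain, and by zero on the orthogonal complement. This gives $\mathcal O$ and proves (H3). $\square$
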